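# The Exact Coupling of Local Steps and Top-k Compression in Non-Convex Federated Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

FedAVG with gradient compression (FedAVG-GC) takes $\tau$ local steps per round and uploads a fraction $\delta$ of the coordinates, with error feedback. The WingsFL paper bounds the non-convex cost of data heterogeneity by a term proportional to $2^{\tau/2}/\delta$, and standard error-feedback arguments lead to $\tau/\delta$. We show that the correct factor is
$$\tau-1+\theta\,\tau/\delta ,$$
where $\theta\le1$ measures the nonlinearity of the global gradient at the target accuracy $\epsilon$. The value $\theta=1$ is always allowed, and a Lipschitz Hessian gives $\theta=\mathcal O(\epsilon^{1/4})$. The cost of compression then falls from order $\epsilon^{-3/2}$ to $\epsilon^{-5/4}$, while that of local steps stays at $\epsilon^{-3/2}$. The upper bound needs only bounded variance and changes only the point that the server returns. In the non-IID regime we prove a matching lower bound for Top-$k$, valid for every constant stepsize and every output rule.

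## 1 Introduction

Federated learning saves communication by synchronizing rarely (McMahan et al., 2017) and by sparsifying each message (Stich et al., 2018). FedAVG-GC does both. Theorem 1 of the WingsFL paper states that it reaches $\mathbb E|\nabla f|^2\le\epsilon$ within
$$\mathcal O\Big(\frac{\bar\sigma^2}{\epsilon^2}+\frac{\sqrt{\phi\zeta^2+(1+n\phi\delta)\bar\sigma^2}}{\epsilon^{3/2}}+\frac{1+Z\sqrt\phi}{\epsilon}\Big)\cdot LF,\qquad \phi=\frac{2^\tau}{\delta^2},\tag{1}$$
local iterations, in the notation of Sections 2 and 3.1. That paper then selects $(\tau,\delta)$ along a level set of $\phi$.

Earlier work already indicates that the exponential is avoidable. Basu et al. (2019) obtain the factor $\tau/\delta$ under bounded gradients, and Stich (2020) obtains $1/\delta$ for heterogeneous data with $\tau=1$. These analyses charge compression as if it stretched a round to $\tau/\delta$ local steps. This leaves two questions. Are the two techniques really interchangeable? And which pair $(\tau,\delta)$ is best?

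They are not interchangeable. Local steps bias the update. Error feedback only displaces the model by a bounded amount, and the linear effect of this displacement cancels when iterates are averaged. Compression therefore pays only for the nonlinearity of $\nabla f$.

Our contributions are the following.

- **An upper bound below $\tau/\delta$.** Under the assumptions of (1), we separate the two costs and multiply that of compression by $\theta$ (Theorem 1).
- **A matching lower bound for Top-$k$.** No constant stepsize and no post-processing improves either heterogeneity term. Returning an iterate, as earlier analyses do, loses the factor $\theta$ even on quadratics (Theorem 2).
- **The optimal pair.** One choice of $(\tau,\delta)$ minimizes computation, rounds and upload volume together, up to constants (Theorem 3).

## 2 Preliminaries

### 2.1 Federated Learning

We minimize $f=\sum_{i=1}^np_if_i$ on $\mathbb R^d$, where $p_i>0$, $\sum_ip_i=1$ and $f(x_0)-\inf f\le F$. We write $|\cdot|$ for the Euclidean norm.

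### 2.2 Infrequent Communication and Gradient Compression

In round $t$, worker $i$ sets $x^i_{t,0}=x_t$ and runs
$$x^i_{t,j+1}=x^i_{t,j}-\gamma\big(\nabla f_i(x^i_{t,j})+\xi^i_{t,j}\big),\qquad 0\le j<\tau .$$
Let $\Delta^i_t=(x_t-x^i_{t,\tau})/\gamma$ and $e^i_0=0$. The round ends with
$$\hat\Delta^i_t=\mathbf C_\delta(e^i_t+\Delta^i_t),\qquad e^i_{t+1}=e^i_t+\Delta^i_t-\hat\Delta^i_t,\qquad x_{t+1}=x_t-\gamma\sum_ip_i\hat\Delta^i_t .$$
A run of $T$ rounds has $N=\tau T$ local iterations. The compressor satisfies $|\mathbf C_\delta(x)-x|^2\le(1-\delta)|x|^2$ for every $x$. Top-$k$ does so with $\delta=k/d$. We break its ties toward the smaller index.

## 3 Theoretical Analysis of FedAVG-GC

All proofs are in the Appendix.

### 3.1 Regular Assumptions

**Assumption 1** (Smoothness). Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2** (Gradient noise). Given the past, $\xi^i_{t,j}$ has mean zero and $\mathbb E|\xi^i_{t,j}|^2\le\sigma^2$. Given the earlier rounds, the workers' runs within a round are independent. We put $\bar\sigma^2=\sigma^2\sum_ip_i^2$.

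**Assumption 3** (Data heterogeneity). For all $x$, $n\sum_ip_i^2|\nabla f_i(x)|^2\le\zeta^2+Z^2|\nabla f(x)|^2$. We take $Z\ge1$, which is forced unless $\nabla f$ is bounded.

Let $c_0\in(0,1)$ be the small absolute constant fixed in the proof of Theorem 1.

**Definition** (Nonlinearity ratio). Put $g=c_0\sqrt\epsilon$ and $Q=\theta^2L^2/g$. A number $\theta\in(0,1]$ is *admissible* if for each $y$ there is a matrix $A_y$ with
$$|\nabla f(x)-\nabla f(y)-A_y(x-y)|\le g+Q|x-y|^2\quad\text{for all }x.\tag{2}$$

This concerns only the global objective. With $h=\theta L|x-y|/\sqrt\epsilon$, the right side of (2) is at least $\sqrt\epsilon\max\{h,h^2\}$. Three facts follow.

- The value $\theta=1$ is always admissible, with $A_y=0$. So (2) is not an extra assumption.
- If $\nabla^2f$ is $\nu$-Hölder with constant $M$, then $\theta=\min\{1,\,M^{1/(1+\nu)}\epsilon^{\nu/(2+2\nu)}/L\}$ is admissible.
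- If $\nabla^2f$ is uniformly continuous, every fixed $\theta$ is admissible for small $\epsilon$. Indeed, the Taylor remainder is at most $\theta L|x-y|$ within a fixed distance and $2L|x-y|$ beyond it, while $Q\to\infty$.

### 3.2 Theoretical Framework

We use two virtual sequences. The first subtracts the error buffers, as in Stich & Karimireddy (2020), and also subtracts the recent noise. The second is an exponential moving average of the server iterates, which we show follows gradient descent up to a small residual.

Averaging is useful only while the averaged points are close together, and on a non-convex function the iterates can suddenly move fast. We therefore let the memory of the average shrink *before* each fast phase, choosing it by a fixed-point argument. This happens only in the analysis. The server applies the following rule, which uses no further gradients or communication.

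**Algorithm 1** (Output rule). The input is $x_0,\dots,x_T$ and a power of two $W\le T/2$.

1. For $K\in\{1,2,4,\dots,W\}$ and $0\le t\le T-W$, let $\bar x_{t,K}$ be the mean of the window $x_t,\dots,x_{t+K-1}$. Let $V_{t,K}$ be the mean squared distance of these points from $\bar x_{t,K}$.
2. Call the window *calm* if $\gamma\tau K\min\{L,Q\sqrt{V_{t,K}}\}\le1$.
3. Take the largest $K$ for which at least half of the windows are calm. Return the mean of a uniformly random calm window of that length.

### 3.3 Convergence Rate of FedAVG-GC

Write $D(h)=\zeta h+\sigma\sqrt h$.

**Theorem 1** (Non-convex convergence rate). *Let Assumptions 1–3 hold, let $\theta$ be admissible, and let $\epsilon\le\theta^2LF$. There are a constant stepsize $\gamma$ and a window limit $W$ such that, after*
$$\mathcal O\Big(\frac{\bar\sigma^2}{\epsilon^2}+\frac{D(\tau-1)+\theta\,D(\tau/\delta)}{\epsilon^{3/2}}+\frac{Z\tau}{\delta\epsilon}\Big)\cdot LF\tag{3}$$
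*local iterations of FedAVG-GC, Algorithm 1 returns a point with $\mathbb E|\nabla f(x_{\rm out})|^2\le\epsilon$. The hidden constant is absolute. Moreover:*

*(a) If $\theta=1$, a uniformly random server iterate may be returned instead.*

*(b) If also $\mathbb E|\xi^i_{t,j}|^4\le\sigma^4$ given the past, the first term of (3) may be multiplied by $\theta$.*

An *output rule* is any randomized function of everything computed during the run, including all local iterates and uncompressed gradients.

**Theorem 2** (Lower bound for Top-$k$). *There is an absolute $c_1>0$ with the following property. Let $p_i=1/n$ with $4\mid n$, let $1/\delta\ge2$ be an integer, and let $\theta\in(0,1]$. Suppose that $\sqrt\epsilon\le c_1\min\{\theta\sqrt{LF},\zeta\}$ and*
$$N\le c_1\Big(\frac{\theta\bar\sigma^2}{\epsilon^2}+\frac{\zeta\,(\tau-1+\theta\tau/\delta)}{\epsilon^{3/2}}\Big)\cdot LF.\tag{4}$$
*Then for every $\gamma>0$ and every output rule, there is an instance on which $N$ local iterations with Top-$k$, $k/d=\delta$, give $\mathbb E|\nabla f(x_{\rm out})|^2\ge2\epsilon$. The instance satisfies Assumptions 1–3 with $Z=1$, has $|\xi^i_{t,j}|\le\sigma$, and admits $\theta$.*

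*If the output must be a server iterate or a queried point, the conclusion holds with $\theta$ replaced by $1$ in (4), for a quadratic $f$.*

### 3.4 Analysis of the Convergence Rate

**Remark 1** (Comparison with earlier bounds). Since $\tau^2\le\frac98 2^\tau$ and $\sigma^2\le n\bar\sigma^2$, the case $\theta=1$ implies (1). For $\tau=\theta=1$ it recovers the rate of Stich (2020). The main new content is $\theta<1$. If $\nabla^2f$ is $M$-Lipschitz and $\epsilon$ is small, the whole $\delta$-dependent part of (3) is
$$\mathcal O\Big(\frac{\sqrt M\,F\,D(\tau/\delta)}{\epsilon^{5/4}}+\frac{LFZ\tau}{\delta\epsilon}\Big).$$
So $\delta$ disappears from the $\epsilon^{-3/2}$ term. By the last part of Theorem 2, no analysis of a sampled iterate can achieve this.

**Remark 2** (Exact complexity in the non-IID regime). Assume the parameter conditions of Theorem 2, together with $\sigma\le\zeta$ and $Z\sqrt\epsilon\le\theta\zeta$. Let $N^*(\tau,\delta)$ be the worst-case complexity with Top-$k$ under the fourth-moment condition, for the best constant stepsize and output rule. The two theorems give
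$$N^*(\tau,\delta)=\Theta\Big(\frac{LF\zeta}{\epsilon^{3/2}}\Big(\tau_*+\tau-1+\frac{\theta\tau}{\delta}\Big)\Big),\qquad\tau_*=\frac{\theta\bar\sigma^2}{\zeta\sqrt\epsilon}.\tag{5}$$
For $\tau\ge2$, compression costs only a constant factor as long as $\delta\ge\theta$. Below this threshold, $\tau$ and $1/\delta$ multiply. With bounded variance alone, the terms involving $\tau$ and $\delta$ still match, and the bounds differ only in the first term.

## 4 Joint Optimization of Local Steps and Compression

**Theorem 3** (Optimal pair). *In the setting of Remark 2, let $\tau_*\ge1$. The pair*
$$\tau=\lceil\tau_*\rceil,\qquad 1/\delta=\max\{2,\lceil1/\theta\rceil\}$$
*minimizes, up to absolute constants, each of the local iterations $N^*$, the rounds $N^*/\tau$ and the upload volume $\delta N^*/\tau$.*

Consider the WingsFL time model with fixed bandwidths and without the time spent running the compressor. Each worker's total time is then a nonnegative combination of these three quantities. So the same pair is within a constant factor of optimal for all device speeds, latencies and bandwidths.

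With a Lipschitz Hessian, the pair scales as $\tau\asymp\epsilon^{-1/4}$ and $\delta\asymp\epsilon^{1/4}$. Its upload volume has order $\epsilon^{-5/4}$, whereas every fixed $\delta$ needs order $\epsilon^{-3/2}$.

## 5 Related Work

**Error feedback with local steps.** The closest upper bounds are those of WingsFL, Basu et al. (2019) and Stich (2020). Li & Li (2023) add a server learning rate and an assumption on averages of compressed vectors. Berg Thomsen et al. (2026) give tight analyses of error feedback without local steps. Other methods remove the dependence on $\zeta$ by changing the training procedure (Huang et al., 2022; Huang et al., 2024; Gao et al., 2024). Theorem 2 does not apply to them.

**Averaging under higher-order smoothness.** The use of iterate averaging under a Lipschitz Hessian follows Fang et al. (2019). The exponent $\epsilon^{-7/4}$ that Theorem 1(b) gives in this case is theirs for serial SGD. Comparing the mean gradient with the gradient at the mean is a known device (Cutkosky et al., 2023). Sadiev et al. (2025) reach the same exponent with a normalized momentum variant of EF21, with a leading term that depends polynomially on $1/\delta$. These works do not determine the joint cost of $\tau$ and $\delta$.

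**Lower bounds.** Orthogonal noise, and altering the objective away from the queried points, come from Drori & Shamir (2020). Our drift example adapts the two-curvature constructions of Karimireddy et al. (2020) and Woodworth et al. (2020). We know of no earlier version of the periodic Top-$k$ construction.

## 6 Conclusion

In FedAVG-GC, heterogeneity costs $\tau-1+\theta\tau/\delta$, and Top-$k$ attains this cost. Our lower bound concerns constant stepsizes. It does not match the noise terms when $\sigma\gg\zeta$, the last term of (3) when that term dominates, or the first term without fourth moments. We do not treat the convex rates of WingsFL or compressors that contract only in expectation.

## A Detailed Proof

Put $\eta=\gamma\tau$, $H=\tau/\delta$, $r=\sqrt\epsilon/(\theta L)$ and $\kappa=1/50$. The symbols $C$ and $\lesssim$ involve absolute constants that do not depend on $c_0$. For a sequence, $\|a\|^2=\sum_{t=0}^T|a_t|^2$, where undefined entries count as zero.

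### A.1 Technical Results

We use two classical inequalities.

- **Burkholder's inequality** (see Pinelis, 1994). Martingale differences in a Euclidean space satisfy $\|\sum_kX_k\|_{L^p}^2\lesssim\sum_k\|X_k\|_{L^p}^2$ for $p\in\{2,4\}$.
- **The maximal inequality** (Hardy & Littlewood, 1930). For $\mu:\mathbb Z\to[0,\infty)$, let $\mu^*_t$ be the supremum of the averages of $\mu$ over intervals centred at $t$. Then $\sum_t(\mu_t^*)^4\lesssim\sum_t\mu_t^4$.

**Lemma 1.** *If a finitely supported random vector $X$ has $\mathbb E|X-\mathbb EX|^2\le V$, then*
$$|\mathbb E\nabla f(X)-\nabla f(\mathbb EX)|\le g+\sqrt V\min\{L,Q\sqrt V\}.$$

*Proof.* Smoothness gives the bound $L\sqrt V$. Averaging (2) with $y=\mathbb EX$ gives $g+QV$. ∎

**Lemma 2.** *Let $w_t\ge1$, $|w_{t+1}-w_t|\le\frac12$, $v_t\ge0$ and $v_{t+1}\le(1-1/w_t)v_t+w_th_t^2$. Then for every $m$,*
$$\sum_{t\le m}v_t/w_t^2\le2v_0/w_0+3\sum_{t<m}h_t^2 .$$

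*Proof.* We have $(w_t-1)/w_{t+1}\le1-1/(2w_t)$ and $w_t/w_{t+1}\le3/2$. Hence
$$\frac{v_{t+1}}{w_{t+1}}\le\frac{v_t}{w_t}-\frac{v_t}{2w_t^2}+\frac32h_t^2 .$$
Sum over $t<m$ and use $w_m\ge1$. ∎

### A.2 Key Lemmas to Prove Theorem 1

Throughout this subsection we assume
$$\eta LZ\le\kappa^2\delta/12,\qquad T\ge2W,\tag{6}$$
where $W$ is the largest power of two with
$$\eta W\le\min\Big\{\frac1{\theta L},\ \frac{\kappa}{\gamma(\tau-1)L^2}\Big\}.\tag{7}$$
The right side of (7) is at least $1/L$, so $\eta W\ge1/(2L)$. Put $\underline w=\kappa/(\eta L)\in[1,W]$ and
$$\chi_t=\Big(\sum_ip_i|\nabla f_i(x_t)|-\zeta\Big)_+ .$$
Assumptions 1 and 3 and Cauchy–Schwarz give
$$\chi_t\le Z|\nabla f(y)|+L|x_t-y|\quad\text{for every }y.\tag{8}$$

**Lemma 3** (First virtual sequence). *Let $p=2$, or let $p=4$ under the condition of Theorem 1(b). For each $\lambda\in(0,L]$ there are vectors $u_t,b_t$ with $u_0=0$ such that $z_t=x_t-u_t$ satisfies*
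$$z_{t+1}=z_t-\eta\nabla f(x_t)+\eta b_t,\tag{9}$$
$$|u_t|\le5\gamma D(H)+\alpha_t+2\eta\sum_{s<t}(1-\tfrac\delta2)^{t-s}\chi_s,\qquad |b_t|\le\beta_t+\gamma(\tau-1)L\chi_t.\tag{10}$$
*Here $\alpha_t,\beta_t\ge0$ obey $\|\alpha_t\|_{L^p}\lesssim\bar\sigma\sqrt{\gamma/\lambda}$ and $\|\beta_t\|_{L^2}\lesssim\gamma LD(\tau-1)+\bar\sigma\sqrt{\gamma\lambda}$.*

*Proof.* **Local drift.** Let $S^i_{t,j}=\sum_{l<j}\xi^i_{t,l}$ and $Y^i_t=\frac1\tau\sum_{j<\tau}|S^i_{t,j}|$. For $j<\tau$,
$$|x^i_{t,j}-x_t|\le\gamma j|\nabla f_i(x_t)|+\gamma|S^i_{t,j}|+\gamma L\sum_{l<\tau}|x^i_{t,l}-x_t| .$$
Sum over $j$ and absorb the last term using $\eta L\le1/2$. By smoothness we get
$$\Delta^i_t=\tau\nabla f_i(x_t)+S^i_{t,\tau}+\tau d^i_t,\qquad |d^i_t|\le\gamma L\big((\tau-1)|\nabla f_i(x_t)|+2Y^i_t\big).\tag{11}$$

**Error buffers.** Let $a=\sigma\sqrt H$ and $\psi(e)=\sqrt{a^2+|e|^2}$. This function is 1-Lipschitz. With $\psi'=\psi(e^i_t+\Delta^i_t)$, contraction gives $\psi(e^i_{t+1})^2\le\psi'^2-\delta(\psi'^2-a^2)$. Therefore
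$$\psi(e^i_{t+1})-a\le(1-\tfrac\delta2)(\psi'-a).$$
By (11) and $2\eta L\le\delta$,
$$\psi'\le\psi(e^i_t)+2\tau|\nabla f_i(x_t)|+J^i_t,\qquad J^i_t=\psi(e^i_t+S^i_{t,\tau})-\psi(e^i_t)+\delta Y^i_t .$$

Let $\mathbb E_t$ condition on the earlier rounds. Jensen's inequality gives
$$\mathbb E_t\psi(e^i_t+S^i_{t,\tau})\le\sqrt{\psi(e^i_t)^2+\delta a^2}\le\psi(e^i_t)+\delta a/2 .$$
Also $\mathbb E_tY^i_t\le a$, so $\mathbb E_tJ^i_t\le2\delta a$. Unrolling the recursion and averaging over workers yields
$$\Big|\sum_ip_ie^i_t\Big|\le5D(H)+2\tau\sum_{s<t}(1-\tfrac\delta2)^{t-s}\chi_s+|M_t|,$$
where
$$M_t=\sum_{s<t}\sum_i(1-\tfrac\delta2)^{t-s}p_i\big(J^i_s-\mathbb E_sJ^i_s\big).$$
The summands are martingale differences when ordered by $(s,i)$, and $|J^i_s|\le|S^i_{s,\tau}|+Y^i_s$. Burkholder's inequality gives $\|M_t\|_{L^p}\lesssim\bar\sigma\sqrt H$.

**Recent noise.** Set $o_0=0$ and $o_{t+1}=(1-\eta\lambda)o_t-\gamma\sum_ip_iS^i_{t,\tau}$. Burkholder's inequality gives $\|o_t\|_{L^p}\lesssim\bar\sigma\sqrt{\gamma/\lambda}$. Now (9) holds with
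$$u_t=o_t+\gamma\sum_ip_ie^i_t,\qquad b_t=\lambda o_t-\sum_ip_id^i_t ,$$
and (10) holds with
$$\alpha_t=|o_t|+\gamma|M_t|,\qquad\beta_t=\lambda|o_t|+\gamma L\Big((\tau-1)\zeta+2\sum_ip_iY^i_t\Big).$$
The moment bounds follow from $\gamma H\lambda\le1$ and $\|Y^i_t\|_{L^2}\le\sigma\sqrt{\tau-1}$. ∎

The next two lemmas hold for each fixed realization of the run. Split $5\gamma D(H)+\alpha_t=a_t+a'_t$ into any two nonnegative parts, and define
$$\mathcal A=\frac{\|a\|^2}{T},\qquad\mathcal E=\frac F{\eta T}+\frac1T\sum_{t=0}^T\Big(g^2+\beta_t^2+L^2a_t'^2+Q^2a_t^4+\frac{a_t^2}{(1/L+\eta t)^2}\Big).$$

**Lemma 4** (Second virtual sequence). *For every real $K\in[\underline w,W]$ there are $w_0,\dots,w_T\in[\underline w,K]$ such that the sequences*
$$y_0=x_0,\qquad q_t=\frac{x_t-y_t}{\eta w_t},\qquad y_{t+1}=y_t+\eta q_t,\qquad G_t=\nabla f(y_t)$$
*satisfy*
$$\|G\|+\|q\|+\|b\|+\Big\|\frac u{\eta w}\Big\|\lesssim\Gamma,\qquad\text{where }\ \Gamma^2=T\Big(\mathcal E+\frac{\mathcal A}{(\eta K)^2}\Big).$$

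*Proof.* **Step 1: choosing the memory.** Given $w\in[\underline w,K]^{T+1}$, define $y$ and $q$ as in the statement. Set $m_0=\nabla f(x_0)$, $v_0=0$ and
$$m_{t+1}=m_t+\frac{\nabla f(x_t)-m_t}{w_t},\qquad v_{t+1}=\Big(1-\frac1{w_t}\Big)v_t+w_t\eta^2|q_t|^2 .$$
Define
$$\hat w_s=\min\Big\{K,\frac{\kappa}{\eta\min\{L,Q\sqrt{v_s}\}}\Big\},\qquad\bar w_t=\min\{K,\underline w+\kappa t\},$$
with $\hat w_s=K$ if $v_s=0$. The map
$$w\mapsto\Big(\min\big\{\bar w_t,\ \min_{0\le s\le T}(\hat w_s+\kappa|t-s|)\big\}\Big)_{t=0}^T$$
is continuous from $[\underline w,K]^{T+1}$ to itself. By Brouwer's theorem it has a fixed point $w$. This point satisfies $w_0=\underline w$, $w_t\le\hat w_t$ and $|w_{t+1}-w_t|\le\kappa$.

For $t>T$ put $w_t=w_T$ and $q_t=0$, and continue the recursion for $v$. Lemma 2 gives
$$\sum_{t\ge0}\frac{v_t}{(\eta w_t)^2}\le3\|q\|^2.\tag{12}$$

Let $\pi_0$ be the point mass at $x_0$. Let $\pi_{t+1}$ give weight $1-1/w_t$ to $\pi_t$ and weight $1/w_t$ to $x_t$. By induction, $\pi_t$ has mean $y_t$, mean gradient $m_t$ and variance at most $v_t$. Lemma 1 and $w_t\le\hat w_t$ give $|G_t-m_t|\le g+\kappa\sqrt{v_t}/(\eta w_t)$. Hence
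$$\|G-m\|\le\Gamma+2\kappa\|q\|.\tag{13}$$

**Step 2: short memory implies motion.** Let $\mathcal B=\{t\le T:w_t<\bar w_t\}$. We claim that
$$\sum_{t\in\mathcal B}(\eta w_t)^{-4}\lesssim Q^2\|q\|^2.\tag{14}$$
Define $\mu_l=\big(Q^2v_l/(\eta w_l)^2\big)^{1/4}$ for $l\ge0$, and $\mu_l=0$ for $l<0$.

For $t\in\mathcal B$ choose $s$ with $w_t=\hat w_s+\kappa|t-s|$. The Lipschitz property forces $w_s=\hat w_s$. Since $\hat w_s<K$, we have $Q\sqrt{v_s}\ge\kappa/(\eta w_s)$.

For integers $l\in[s,s+w_s/2]$ we have $\frac34w_s\le w_l\le2w_s$, and so
$$v_l\ge v_s\Big(1-\sum_{s\le j<l}1/w_j\Big)\ge v_s/3 .$$
Thus $\mu_l\ge\kappa/(2\eta w_s)$. There are at least $w_s/2$ such integers, all within distance $w_t/\kappa$ of $t$. It follows that $\mu^*_t\ge\kappa^2/(12\eta w_t)$. The maximal inequality and (12) prove (14).

**Step 3: the perturbations.** Put $X=\|G\|+\|q\|$ and $U=\|u/(\eta w)\|$. By (8), $\chi_t\le Z|G_t|+L\eta w_t|q_t|$. With (6), (7) and (10), this gives
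$$\|b\|\le\Gamma+\kappa X,\qquad\|\chi/w\|\le\eta LZX/\kappa.\tag{15}$$

We bound the contributions to $U$ from (10) in turn.

- For $s<t$ we have $w_s/w_t\le1+\kappa(t-s)/\underline w\le1+\delta(t-s)$. Also $\sum_{l\ge1}(1-\delta/2)^l(1+\delta l)\le6/\delta$. By Young's convolution inequality, the sum over $\chi_s$ contributes at most $12\|\chi/w\|/\delta\le\kappa X$.
- The term $a'$ contributes at most $L\|a'\|/\kappa\lesssim\Gamma$.
- Outside $\mathcal B$ we have $\eta w_t=\min\{\eta K,\kappa(1/L+\eta t)\}$. There $a$ contributes at most $C\Gamma$.
- On $\mathcal B$, Cauchy–Schwarz and (14) give $\sum_{t\in\mathcal B}a_t^2/(\eta w_t)^2\lesssim\Gamma\|q\|$. There $a$ contributes at most $\kappa X+C\Gamma$.

Therefore
$$U\le2\kappa X+C\Gamma.\tag{16}$$

**Step 4: the residual.** Define
$$\rho_t=(z_t-y_t)/\eta+w_tm_t=w_t(q_t+m_t)-u_t/\eta .$$
In $\rho_{t+1}-\rho_t$, the gradient $\nabla f(x_t)$ from (9) cancels against the one in the recursion for $m$. What remains is
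$$\rho_{t+1}=\Big(1-\frac1{w_t}\Big)\rho_t+h_t,\qquad h_t=b_t-\frac{u_t}{\eta w_t}+(w_{t+1}-w_t)m_{t+1}.$$
By convexity, $|\rho_{t+1}|^2\le(1-1/w_t)|\rho_t|^2+w_t|h_t|^2$. Moreover $|\rho_0|^2/w_0=\underline w|\nabla f(x_0)|^2\le2\kappa F/\eta$. Lemma 2 gives
$$\|\rho/w\|\le\Gamma+2\big(\|b\|+U+\kappa\|m\|\big).$$
By (13), $\|m\|\le X+\Gamma$. Combining this with (13), (15) and (16),
$$\|G+q\|\le\|G-m\|+\|\rho/w\|+U\le12\kappa X+C\Gamma.\tag{17}$$

**Step 5: descent.** Smoothness gives $f(y_{t+1})\le f(y_t)+\eta\langle G_t,q_t\rangle+L\eta^2|q_t|^2/2$. Summing over $0\le t\le T$ yields
$$\|G\|^2+\tfrac12\|q\|^2\le2F/\eta+\|G+q\|^2 .$$
The left side is at least $X^2/3$. With (17) we get $X\le24\kappa X+C\Gamma$. Since $24\kappa<1/2$, we have $X\lesssim\Gamma$. Now (15) and (16) finish the proof. ∎

**Lemma 5** (The output). *Given the run, the mean of $|\nabla f(x_{\rm out})|^2$ in Algorithm 1 is at most $C\big(\mathcal E+\mathcal A/(\eta W)^2\big)$.*

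*Proof.* Apply Lemma 4 with an integer $K\in[\underline w,W]$, and let $I=\{t,\dots,t+K-1\}$. For $s\in I$ we have $|x_s-y_t|\le\eta K|q_s|+\eta\sum_{l\in I}|q_l|$. Hence
$$\frac{V_{t,K}}{(\eta K)^2}\le\frac4K\sum_{s\in I}|q_s|^2 .$$
By (9), the mean gradient over the window is
$$\bar G_{t,K}=\frac1K\sum_{s\in I}(b_s-q_s)-\frac{(z_{t+K}-y_{t+K})-(z_t-y_t)}{\eta K}.$$
Also $|z_s-y_s|/(\eta K)\le|q_s|+|u_s|/(\eta w_s)$. There are at least $T/2$ windows, so Lemma 4 gives
$$\operatorname*{mean}_{0\le t\le T-W}\Big(|\bar G_{t,K}|^2+\frac{V_{t,K}}{(\eta K)^2}\Big)\lesssim\mathcal E+\frac{\mathcal A}{(\eta K)^2}.\tag{18}$$

Now let $K$ be the selected length, and put $\omega=(\eta K)^{-2}$. Every window of length at most $1/(\eta L)$ is calm, so $K\ge1/(2\eta L)\ge\underline w$. On a calm window, Lemma 1 gives
$$|\nabla f(\bar x_{t,K})|\le|\bar G_{t,K}|+g+\sqrt{V_{t,K}}/(\eta K).$$
At least half of the windows are calm. By (18), the required mean is at most $C(\mathcal E+\omega\mathcal A)$. This proves the lemma if $K=W$.

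If $K<W$, more than half of the windows of length $2K$ have $V_{t,2K}>(2\eta KQ)^{-2}$. Then (18) at length $2K$ gives $\omega^2/Q^2\lesssim\mathcal E+\omega\mathcal A$. Cauchy–Schwarz gives $Q^2\mathcal A^2\le2\mathcal E$. Multiplying the two,
$$(\omega\mathcal A)^2\lesssim\mathcal E(\mathcal E+\omega\mathcal A).$$
Hence $\omega\mathcal A\lesssim\mathcal E$. ∎

**Proof of Theorem 1.** Let $c=c_0^2$. Put $\vartheta=1$ in general and $\vartheta=\theta$ in case (b). Choose $W$ by (7), and
$$\gamma=\frac cL\Big(\frac{\vartheta\bar\sigma^2}{\epsilon}+\frac{D(\tau-1)+\theta D(H)}{\sqrt\epsilon}+ZH\Big)^{-1},\qquad T=\Big\lceil\frac F{c\eta\epsilon}\Big\rceil .$$
We have $\eta LZ\le c\delta$ and $F/(c\epsilon)\ge1/(c\theta^2L)$. So (6) holds for small $c_0$, and $\tau T$ has the claimed order.

The stepsize gives $\gamma D(H)\le cr$ and $\gamma LD(\tau-1)\le c\sqrt\epsilon$. The choice of $W$ gives
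$$\frac1{\eta W}\lesssim\theta L+\gamma(\tau-1)L^2.\tag{19}$$
For $\tau\ge2$ we have $\gamma(\tau-1)L\le\delta$ and $\delta D(H)\le2D(\tau-1)$. Thus $\gamma D(H)/(\eta W)\lesssim c\sqrt\epsilon$ for every $\tau$.

In the general case, take $\lambda=L$, $a_t=5\gamma D(H)$ and $a'_t=\alpha_t$. Then $\gamma\lambda\bar\sigma^2\le c\epsilon$.

In case (b), take $\lambda=\kappa/(\eta W)\in[\kappa\theta L,L]$, $a_t=5\gamma D(H)+\alpha_t$ and $a'_t=0$. Then $\gamma\bar\sigma^2/\lambda\lesssim cr^2$. By (19),
$$\gamma\lambda\bar\sigma^2\lesssim\gamma\theta L\bar\sigma^2+\gamma^2L^2(\tau-1)\sigma^2\lesssim c\epsilon .$$

In both cases Lemma 3 yields
$$\mathbb Ea_t^4\lesssim c^2r^4,\qquad\mathbb E\Big(\beta_t^2+L^2a_t'^2+\frac{a_t^2}{(\eta W)^2}\Big)\lesssim c\epsilon .$$
We also have $g^2=c\epsilon$, $Q^2r^4=\epsilon/c$, $Lr^2\le F$ and $\sum_t(1/L+\eta t)^{-2}\le2L/\eta$. Each term of $\mathbb E\mathcal E$ is therefore at most $Cc\epsilon$. Lemma 5 gives $\mathbb E|\nabla f(x_{\rm out})|^2\le Cc_0^2\epsilon$.

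For (a), apply Lemma 4 with $K=\underline w$. Then $|\nabla f(x_t)|\le|G_t|+\kappa|q_t|$. So a random iterate has expected squared gradient at most $C\,\mathbb E(\mathcal E+L^2\mathcal A)\lesssim c\epsilon$, because $Lr=\sqrt\epsilon$ when $\theta=1$.

Fixing $c_0$ small enough completes the proof. ∎

### A.3 Key Lemma and Proof of Theorem 2

Write $s=\sqrt\epsilon$. We fix a large absolute constant $C_1$ and then a sufficiently small $c_1$. The *visited points* are the server iterates and the queried points $x^i_{t,j}$ with $j<\tau$.

**Lemma 6** (Hiding the stationary points). *Let the $f_i$ be $L/2$-smooth, with mean $f=\frac\lambda2|x|^2$ and $|\nabla f_i-\nabla f|\le\zeta$. Let the noise be independent of the position. Suppose that*
$$R\ge C_1r,\qquad\lambda R\ge4s,\qquad f(x_0)+2sR\le F .$$
*Suppose also that, with probability at least $1/2$, all visited points have norm at least $R$. Then every output rule has $\mathbb E|\nabla\tilde f(x_{\rm out})|^2\ge2\epsilon$ on some instance $\tilde f$ that has the same noise, has gap at most $F$, admits $\theta$, and satisfies Assumptions 1 and 3 with $Z=1$.*

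*Proof.* Fix a smooth $\varphi:[0,\infty)\to[0,1]$ equal to 1 on $[0,1/4]$ and to 0 on $[1,\infty)$. Let $\mathbf e_1$ be the first coordinate vector, and set
$$B(x)=2s\langle\mathbf e_1,x\rangle\,\varphi(|x|^2/R^2),\qquad f_i^\pm=f_i\pm B .$$
We have $|B|\le2sR$. The second and third derivatives of $B$ have operator norms at most $Cs/R$ and $Cs/R^2$, in every dimension. For large $C_1$ these are at most $L/2$ and $Q$. So both instances are $L$-smooth, admit $\theta$, and have gap at most $F$. Assumption 3 holds because the differences $\nabla f_i-\nabla f$ are unchanged.

Use the same randomness for both instances. On the assumed event they produce identical runs and identical outputs. For every $x$,
$$\tfrac12\big(|\nabla f^+(x)|^2+|\nabla f^-(x)|^2\big)=\lambda^2|x|^2+|\nabla B(x)|^2\ge4\epsilon .$$
Here we used $|\nabla B|=2s$ for $|x|\le R/2$, and $\lambda|x|\ge2s$ otherwise. One of the two signs therefore has expected squared gradient at least $2\epsilon$. ∎

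**Proof of Theorem 2.** We verify the hypotheses of Lemma 6 in the first of five cases that applies. Unless stated otherwise,
$$k=1,\qquad d=1/\delta,\qquad R=C_1r,\qquad\lambda=4s/R\le4L/C_1,$$
and there is no noise. Unused coordinates start at zero and stay there. Top-$k$ is exact when at most $k$ coordinates are used. In Cases 1–4 we will have $f(x_0)+2sR\lesssim LR^2\le C_1^2c_1^2F$, so the gap condition holds.

**Case 1: $\gamma\ge4/L$.** Take $\lambda=L/2$, $f_i=f$ and $x_0=R\mathbf e_1$. Each step multiplies the point by $1-\gamma L/2$, which has modulus at least 1.

**Case 2: $\gamma L(\tau-1)\zeta\ge640s$ (local drift).** Use one coordinate, written $x=2R+y$, and start at $y=0$. Put
$$\beta=L/8,\qquad\omega=\gamma\beta(\tau-1)/2,\qquad\zeta'=12s+20s/\omega\le\zeta,\qquad\ell=20\eta s/\omega\le640s/L\le R .$$
Let $h'(y)$ be $\zeta'+\beta y$ clipped to $[-\zeta,\zeta]$. Half of the workers hold $f+h$ and half hold $f-h$. Both functions are $L/4$-smooth, so both gradient-step maps are nondecreasing.

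For $b\in[0,1]$ let $\Sigma_j=\sum_{l<j}(1-b)^l$. Since $\Sigma_j\ge j\Sigma_\tau/\tau$ for $j\le\tau$,
$$\tau-\Sigma_\tau=b\sum_{j<\tau}\Sigma_j\ge b(\tau-1)\Sigma_\tau/2 .$$
With $b=\gamma(\lambda+\beta)$ this gives $\Sigma_\tau\le\tau/(1+\omega)$.

Starting from $y=0$, the first group sees the gradient $8s+\zeta'+(\lambda+\beta)y$. Clipping is inactive, because $\zeta'+\beta y\in[-8s,\zeta']$ along this path. Its iterates satisfy
$$y_j=-\gamma(8s+\zeta')\Sigma_j\ge-\frac{\eta(8s+\zeta')}{1+\omega}=-\ell .$$
On $[0,R]$, the second group's gradient is at most $12s-\zeta'=-\ell/\eta$. By monotonicity its iterates satisfy $y_j\ge j\ell/\tau$.

Monotonicity extends both bounds to every starting point $y\ge0$. So the server always has $y\ge0$, and every visited point has $x\ge2R-\ell\ge R$.

In the remaining cases we have $\gamma(\tau-1)\zeta\le640s/L\le R$ and $\eta L\le5$.

**Case 3: $\gamma H\zeta\ge192R$ (Top-$k$ oscillation).** Let $q=\lceil64R/(\eta\zeta)\rceil$. Since $64R/(\eta\zeta)\le d/3\le\lfloor d/2\rfloor$, we have $2q\le d$. Also
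$$q\eta\lambda\le20/C_1+256s/\zeta\le1/250.\tag{20}$$

Let $\mathbf 1_1$ and $\mathbf 1_2$ indicate the coordinates $1,\dots,q$ and $q+1,\dots,2q$, and let $\mathbf 1=\mathbf 1_1+\mathbf 1_2$. Put
$$v_1=b\mathbf 1,\qquad v_2=-b\mathbf 1_1,\qquad v_3=-b\mathbf 1_2,$$
where $b>0$ is chosen so that $|v_1|=32R/(\eta q)\le\zeta/2$. Let $h$ be the Huber function whose gradient is the projection of $\lambda x$ onto the ball of radius $\zeta/4$. Four equal groups of workers hold
$$f-h+\langle v_i,\cdot\rangle\quad(i=1,2,3),\qquad f+3h .$$
These meet the smoothness and heterogeneity conditions of Lemma 6.

Set $U=4R$. On the ball $|x|\le14U$ we have $\lambda|x|\le224s\le\zeta/4$. There the four gradients are $v_1,v_2,v_3$ and $4\lambda x$. Start at the positive multiple of $\mathbf 1$ with norm $8U$.

*The first three groups.* While the run stays in this ball, each of these groups sends the coordinates of its support in cyclic order. Let $e^i_t$ be the buffer of group $i$, and let $u_t=\gamma(e^1_t+e^2_t+e^3_t)/4$. Its entries have modulus at most $\eta bq/2$, so $|u_t|\le4U$. For $t\ge2q$ and $j\le2q$,
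$$(u_t)_j=\frac{\eta b}4\Big(\big((t-j)\bmod2q\big)-\big((t-j)\bmod q\big)\Big).$$
Half of these entries are $\eta bq/4$ and half are zero. Let $\Pi$ be the projection orthogonal to $\mathbf 1$. For $t\ge2q$ we obtain
$$|\Pi u_t|=U,\qquad\Pi u_{t+q}=-\Pi u_t .$$
Consequently the sum of $\Pi u_t$ over any interval of times has norm at most $2q\cdot4U+2qU=10qU$.

*The fourth group.* It has $\gamma\Delta^4_t/4=ax_t$, where $a=(1-(1-4\gamma\lambda)^\tau)/4\le\eta\lambda$. Put $u'_t=\gamma e^4_t/4$ and $z_t=x_t-u_t-u'_t$. Since $v_1+v_2+v_3=0$ and Top-1 acts on only $2q$ coordinates,
$$z_{t+1}=z_t-ax_t=(1-a)z_t-a(u_t+u'_t),\qquad|u'_{t+1}|\le\Big(1-\frac1{4q}\Big)\big(|u'_t|+a|x_t|\big).$$
Induction with (20) gives
$$|u'_t|\le52qaU\le U,\qquad|z_t|\le8U,\qquad|x_t|\le13U .$$
The queried points of the first three groups are within $\gamma(\tau-1)\zeta\le R$ of $x_t$. Those of the fourth group are multiples of $x_t$ by factors in $[1/2,1]$. So the run does stay in the ball, and it remains to show $|x_t|\ge2R$.

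For $t\le2q$ we have $|z_t-x_0|\le26qaU\le U$. Hence $|x_t|\ge7U-5U\ge2R$.

For $t\ge2q$, use
$$\Pi z_t=-a\sum_{l<t}(1-a)^{t-1-l}\,\Pi(u_l+u'_l).$$
The weights $(1-a)^{t-1-l}$ increase to 1. Summation by parts bounds the contribution of $u$ by $10qaU$, and that of $u'$ is at most $52qaU$. Therefore
$$|x_t|\ge|\Pi u_t|-|\Pi z_t|-|u'_t|\ge U-114qaU\ge U/2=2R .$$

**Case 4: $\gamma\sigma^2/n\ge8sR$ (noise).** Take $f_i=f$, $k=(nN)^2+2$, $d=k/\delta$ and $x_0=R\mathbf e_1$. Draw the noise uniformly from $\{\pm\sigma\mathbf e_j:2\le j\le k\}$. With probability at least $1/2$, all $nN$ draws use different coordinates.

Let $\varrho=(1-\gamma\lambda)^2$. On that event, orthogonality shows that every point visited after $l$ local iterations satisfies
$$|x|^2\ge\varrho^lR^2+\frac{\gamma^2\sigma^2}n\sum_{j<l}\varrho^j\ge R^2 .$$
The last step uses $\gamma^2\sigma^2/n\ge2\gamma\lambda R^2\ge(1-\varrho)R^2$.

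**Case 5: none of the above.** Negating the conditions of Cases 2–4 gives
$$\frac1\gamma\gtrsim\frac L{C_1}\Big(\frac{\theta\bar\sigma^2}\epsilon+\frac{\zeta(\tau-1+\theta H)}{s}\Big).$$
For small $c_1$, (4) then implies $N\le F/(80\gamma\epsilon)$.

Now take $R=F/(10s)\ge C_1r$, $\lambda=4s/R$, $f_i=f$ and $x_0=2R\mathbf e_1$. Then $f(x_0)+2sR=F$ and $\gamma\lambda N\le1/2$. Every visited point has norm at least $2R(1-\gamma\lambda N)\ge R$.

Lemma 6 now proves the first assertion. For the second, run the same construction with $\theta=1$ and keep the quadratic $f$, which admits every $\theta$. With probability at least $1/2$, every visited point has $|\nabla f|\ge\lambda R\ge4\sqrt\epsilon$. ∎

### A.4 Proof of Theorem 3

By (5), $N^*$ equals $P=\tau_*+\tau-1+\theta\tau/\delta$ times a factor independent of $(\tau,\delta)$, up to absolute constants. Since $\tau_*\ge1$, every pair satisfies
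$$P\ge\tau_*,\qquad P/\tau\ge1,\qquad\delta P/\tau\ge\theta .$$
The stated pair has $\tau_*\le\tau\le2\tau_*$ and $\theta/2\le\delta\le\theta$, so $P\le4\tau$. Hence it satisfies $P\le8\tau_*$, $P/\tau\le4$ and $\delta P/\tau\le4\theta$. ∎
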